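\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb,amsfonts,mathtools}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\blkdiag}{blkdiag}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\inp}{\boldsymbol{u}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pn}{\hat{\mathbb{P}}_n}
\newcommand{\B}{\mathbb{B}_{\rho,\epsilon}}
\newcommand{\bPhi}{\mathbf{\Phi}}

\title{\LARGE \bf A Short Proof of the Convex Reformulation of Sinkhorn
Distributionally Robust Linear-Quadratic Control with a Gaussian Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

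\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Sinkhorn ambiguity sets let a control designer combine a few noise samples with a prior distribution. Cescon, Martin, and Ferrari-Trecate studied the resulting finite-horizon linear-quadratic problem for linear policies, an empirical center, the squared Euclidean transport cost, and a nondegenerate Gaussian prior. They found the radii for which it is feasible and showed that it is then equivalent to a finite convex program. Their proof rests on a general strong duality theorem. We give a short, self-contained proof of the same result. One completion of squares yields the feasibility threshold and shows that the program bounds the worst-case cost from above. One application of the intermediate value theorem shows that the bound is exact for every feasible radius, including the smallest. The proof uses no duality or minimax theorem, no optimal multiplier, and no derivative. A scalar example illustrates the argument.
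\end{abstract}

\section{Introduction}
A controller tuned to a small batch of noise samples can perform poorly on the noise it later meets. Distributionally robust (DR) control guards against this by minimizing the largest expected cost over a set of plausible distributions. A common choice is a Wasserstein ball around the empirical distribution \cite{kuhn}. Adding an entropic penalty to the transport cost gives the Sinkhorn discrepancy \cite{cuturi,wgx}, whose balls also reflect a prior on the noise.

Cescon, Martin, and Ferrari-Trecate \cite{source} used these balls for finite-horizon linear-quadratic control over linear policies. For the squared Euclidean transport cost and a Gaussian prior, their main theorem gives an explicit feasibility threshold and an exact convex reformulation. The result has since been extended to problems with safety constraints \cite{journal} and adapted to state estimation \cite{feng}. These works build on the duality theory of Wang, Gao, and Xie \cite{wgx}. Among other duality results, \cite{azizian} treats regularized transport on compact spaces under a Slater condition, and \cite{zyg} gives a short proof for unregularized transport and positive radii by taking two Legendre transforms in the radius.

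The route through general duality is long for a problem whose data are all quadratic or Gaussian. The proof in \cite{source} checks four hypotheses, invokes \cite[Theorem~1]{wgx}, evaluates two Gaussian integrals, and then shows that relaxing a matrix equality costs nothing. The main difficulty lies inside the cited theorem. Its proof builds a worst-case distribution from the first-order condition at a dual minimizer, and needs separate arguments for a vanishing multiplier and for the smallest feasible radius.

This paper proves \cite[Theorem~1]{source} directly, under the same assumptions. First, we complete a square to get a lower bound on the Sinkhorn discrepancy that is tight at explicit Gaussian mixtures. This gives the feasibility threshold and one half of the reformulation. Second, we obtain the other half by looking \emph{outside} the ball. For any level above the worst-case cost, one of the mixtures has exactly that expected cost. It therefore violates the radius constraint, and this violation says that a feasible point of the program has value below the chosen level. Last, in two supplements that the main proof does not use, we discuss the existence of minimizers and cover the case of zero regularization.

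Several ingredients are borrowed. The lower bound is a Gaussian instance of the Gibbs variational principle \cite[Proposition~1.4.2]{dupuis}. The mixtures have the form of the worst-case distributions in \cite[Remark~4]{wgx} and \cite[Theorem~3]{feng}. Sweeping a multiplier through Lagrangian optimizers goes back at least to Everett \cite{everett}, and Levy and Nikoukhah \cite{levy} tune a Gaussian family until a relative entropy constraint is active. The Schur complement and convexity steps are as in \cite{source}. Our simplification comes from tuning the family to a cost level rather than to the radius, so that neither a worst-case distribution nor an optimal multiplier has to be found. We are not aware of an earlier proof of the theorem along these lines.

\textbf{Notation}. We set $[n]=\{1,\dots,n\}$ and $\|z\|_A^2=z^\top Az$. We write $|A|$ for the determinant, $\mathbb{S}^s$ for the positive semidefinite $s\times s$ matrices, and $\star$ for a block fixed by symmetry. For probability measures $\alpha$ and $\beta$, the relative entropy is $H(\alpha|\beta)=\E_\alpha[\log(\mathrm{d}\alpha/\mathrm{d}\beta)]$ if $\alpha\ll\beta$, and $+\infty$ otherwise. By Jensen's inequality, $H(\alpha|\beta)\geq0$, with equality exactly when $\alpha=\beta$.

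\section{Problem Formulation and Preliminaries}
We adopt the setting of \cite{source}. The plant is
\begin{equation*}
x_{t+1}=A_tx_t+B_tu_t+E_tw_t\,,
\end{equation*}
with state $x_t\in\R^d$, input $u_t$, and noise $w_t\in\R^p$. Over a horizon $N$, the vectors $\x$ and $\inp$ stack the states and inputs at times $0,\dots,N-1$. The vector $\w\in\R^s$, with $s=d+(N-1)p$, stacks $x_0,w_0,\dots,w_{N-2}$. The cost is the quadratic form in $(\x,\inp)$ given by a matrix $D\succeq0$. The designer knows samples $\hat\w^1,\dots,\hat\w^n$ of $\w$, with empirical distribution $\Pn=\frac1n\sum_{i=1}^n\delta_{\hat\w^i}$.

\subsection{System level synthesis (SLS)}
Under causal linear feedback, $\x=\bPhi_x\w$ and $\inp=\bPhi_u\w$. SLS \cite{sls} takes $\bPhi=[\bPhi_x^\top\ \bPhi_u^\top]^\top$ as the decision variable, so that the cost is $\w^\top\bPhi^\top D\bPhi\w$. The map $\bPhi$ is \emph{achievable} if $\bPhi_x$ and $\bPhi_u$ are block lower triangular and
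\begin{equation}
\label{eq:achievability}
(I-Z\mathbf{A})\bPhi_x-Z\mathbf{B}\bPhi_u=\mathbf{E}\,.
\end{equation}
Here $Z$ is the block downshift, $\mathbf{A}=\blkdiag(A_0,\dots,A_{N-1})$, $\mathbf{B}=\blkdiag(B_0,\dots,B_{N-1})$, and $\mathbf{E}=\blkdiag(I,E_0,\dots,E_{N-2})$. We only need that the achievable maps form an affine set, which is nonempty because one may take $\bPhi_u=0$.

\subsection{Description of the uncertainty}
Fix a prior $\nu=\mathcal{N}(m,\Sigma)$ on $\R^s$ with $\Sigma\succ0$, and a regularization parameter $\epsilon>0$.

\begin{definition}[Sinkhorn discrepancy and ball]
For a distribution $\Prob$ on $\R^s$, let $\Gamma(\Pn,\Prob)$ be the set of laws $\gamma$ of pairs $(\xi,z)$ with $\xi\sim\Pn$ and $z\sim\Prob$. Define
\begin{align*}
C(\gamma)&=\E_\gamma\bigl[\|\xi-z\|^2\bigr]+\epsilon H(\gamma|\Pn\times\nu)\,,\\
W(\Prob)&=\inf\{C(\gamma):\gamma\in\Gamma(\Pn,\Prob)\}\,.
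\end{align*}
The Sinkhorn ball of radius $\rho$ is $\B=\{\Prob:W(\Prob)\leq\rho\}$.
\end{definition}

The DR control problem is to minimize
\begin{equation}
\label{eq:problem}
V(\bPhi)=\sup_{\Prob\in\B}\E_{z\sim\Prob}\bigl[z^\top\bPhi^\top D\bPhi z\bigr]
\end{equation}
over achievable maps. As in \cite{source}, it is called \emph{feasible} when $\B$ is nonempty.

\section{Sinkhorn Distributionally Robust Control}
We first state the main theorem and two supplements. We then give the one lemma that is needed and prove the theorem. Throughout, we abbreviate
\begin{gather*}
S=I+\tfrac\epsilon2\Sigma^{-1},\qquad b_i=\hat\w^i+\tfrac\epsilon2\Sigma^{-1}m\,,\\
c_i=\|\hat\w^i\|^2+\tfrac\epsilon2\|m\|^2_{\Sigma^{-1}}\,.
\end{gather*}

\begin{theorem}[{\cite[Theorem~1]{source}}]
\label{thm:main}
Let $\epsilon>0$ and $\nu=\mathcal{N}(m,\Sigma)$ with $\Sigma\succ0$. The DR control problem is feasible if and only if $\rho\geq\rho_0$, where
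\begin{multline}
\label{eq:threshold}
\rho_0=\frac\epsilon2\log\Bigl|\Sigma+\frac\epsilon2I\Bigr|-\frac{\epsilon s}{2}\log\frac\epsilon2\\
+\frac1n\sum_{i=1}^n\bigl(c_i-b_i^\top S^{-1}b_i\bigr)\,.
\end{multline}
Suppose that $\rho\geq\rho_0$, and consider the convex program
\begin{subequations}
\label{eq:program}
\begin{align}
&\inf\ \lambda\rho+\frac1n\sum_{i=1}^ns_i\nonumber\\
&\text{subject to, for all } i\in[n]:\nonumber\\
&\lambda\geq0,\quad Q\in\mathbb{S}^s,\quad s_i,\zeta_i\in\R,\quad\bPhi\text{ achievable},\nonumber\\
&M=\lambda S-Q\succ0\,,\label{eq:a}\\
&\tfrac{\lambda\epsilon s}{2}\log\tfrac{\lambda\epsilon}{2}-\tfrac{\lambda\epsilon}{2}\log|\Sigma|-\tfrac{\lambda\epsilon}{2}\log|M|+\zeta_i\leq s_i\,,\label{eq:b}\\
&\begin{bmatrix}M&\lambda b_i\\ \star&\zeta_i+\lambda c_i\end{bmatrix}\succeq0\,,\label{eq:c}\\
&\begin{bmatrix}Q&\star\\ D^{1/2}\bPhi&I\end{bmatrix}\succeq0\,.\label{eq:d}
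\end{align}
\end{subequations}
For every achievable $\bPhi$, the worst-case cost $V(\bPhi)$ is finite and equals the infimum of \eqref{eq:program} over the remaining variables. In particular, the two problems have the same optimal value, and the $\bPhi$-component of any minimizer of \eqref{eq:program} is an optimal closed-loop map.
\end{theorem}

\begin{remark}[Reading of the original statement]
In the threshold printed in \cite{source}, the term $\|\hat\w^i\|^2$ stands outside the sum over $i$. It has to be averaged, as in \eqref{eq:threshold} and in the derivation given there. We also follow the proofs of \cite{source} in taking $\Pn$ as the first argument of the discrepancy.
\end{remark}

The next two propositions are not needed for Theorem~\ref{thm:main}, and are proved in Appendices~B and~C. The first explains why the theorem is phrased in terms of an infimum.

\begin{proposition}
\label{prop:attainment}
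Under the assumptions of Theorem~\ref{thm:main}, let $\rho\geq\rho_0$.
\begin{enumerate}
\item An optimal closed-loop map exists.
\item For a fixed achievable $\bPhi$ with $\bPhi^\top D\bPhi\neq0$, the infimum in \eqref{eq:program} is attained if and only if $\rho>\rho_0$.
\end{enumerate}
\end{proposition}

The proof in \cite{source} requires $\epsilon>0$, although the discrepancy is also defined there for $\epsilon=0$. For completeness we cover this Wasserstein case, whose reformulation is known \cite[Theorem~11]{kuhn}.

\begin{proposition}
\label{prop:zero}
Theorem~\ref{thm:main} also holds for $\epsilon=0$, if every term with a factor $\epsilon$ is read as zero.
\end{proposition}

\subsection{An auxiliary result and proof of the main theorem}
For a symmetric matrix $R$ with $0\preceq R\prec S$, define
\begin{gather*}
G_i^R=\mathcal{N}\bigl((S-R)^{-1}b_i,\ \tfrac\epsilon2(S-R)^{-1}\bigr)\,,\\
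g_i(R)=\tfrac\epsilon2\log\bigl|\tfrac2\epsilon\Sigma(S-R)\bigr|+c_i-b_i^\top(S-R)^{-1}b_i\,,
\end{gather*}
and their averages $\Prob_R=\frac1n\sum_iG_i^R$ and $g(R)=\frac1n\sum_ig_i(R)$. The following lemma is a completion of squares, carried out in Appendix~A.

\begin{lemma}
\label{lem:gibbs}
Let $0\preceq R\prec S$. Every distribution $\Prob$ on $\R^s$ satisfies
\begin{equation}
\label{eq:bound}
W(\Prob)\geq g(R)+\E_{\Prob}[z^\top Rz]\,,
\end{equation}
with equality for $\Prob=\Prob_R$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Feasibility.} Lemma~\ref{lem:gibbs} with $R=0$ shows that $W$ has minimum $g(0)=\rho_0$, attained at $\Prob_0$. Hence $\B$ is nonempty if and only if $\rho\geq\rho_0$, and it then contains $\Prob_0$. Assume this from now on.

\emph{The program.} Fix an achievable $\bPhi$, and put $L=\bPhi^\top D\bPhi$ and $V=V(\bPhi)$. By a Schur complement, \eqref{eq:d} means $Q\succeq L$. As $Q\succeq0$, \eqref{eq:a} forces $\lambda>0$, so we may write $Q=\lambda R$ and $M=\lambda(S-R)$. After a second Schur complement, \eqref{eq:b} and \eqref{eq:c} read
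\begin{align*}
s_i&\geq\zeta_i-\tfrac{\lambda\epsilon}{2}\log\bigl|\tfrac2\epsilon\Sigma(S-R)\bigr|\,,\\
\zeta_i&\geq\lambda\bigl(b_i^\top(S-R)^{-1}b_i-c_i\bigr)\,.
\end{align*}
The least possible $s_i$ is thus $-\lambda g_i(R)$, and the infimum of \eqref{eq:program} for this $\bPhi$ is
\begin{equation}
\label{eq:U}
U=\inf\bigl\{\lambda(\rho-g(R)):\lambda>0,\ L/\lambda\preceq R\prec S\bigr\}\,.
\end{equation}
The pair $(\lambda,L/\lambda)$ is admissible for large $\lambda$, so $U<\infty$.

\emph{Proof that $V\leq U$.} For $\Prob\in\B$ and admissible $(\lambda,R)$, inequality \eqref{eq:bound} gives
\begin{equation*}
\E_\Prob[z^\top Lz]\leq\lambda\,\E_\Prob[z^\top Rz]\leq\lambda(\rho-g(R))\,.
\end{equation*}

\emph{Proof that $U\leq V$.} If $L=0$, take $R=0$ and let $\lambda\downarrow0$. Otherwise, let $\kappa>0$ be the largest of the eigenvalues $\kappa_j\geq0$ of $S^{-1/2}LS^{-1/2}$. For $0\leq\theta<1/\kappa$ we have $\theta L\prec S$, and we set
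\begin{equation*}
h(\theta)=\E_{\Prob_{\theta L}}[z^\top Lz]\,.
\end{equation*}
This function is continuous, because the means and covariances of the $G_i^{\theta L}$ are. It starts at $h(0)\leq V$, because $\Prob_0\in\B$. It tends to $+\infty$ as $\theta\uparrow1/\kappa$, because the covariances alone give
\begin{equation}
\label{eq:blowup}
h(\theta)\geq\frac\epsilon2\tr\bigl(L(S-\theta L)^{-1}\bigr)=\frac\epsilon2\sum_{j=1}^s\frac{\kappa_j}{1-\theta\kappa_j}\,.
\end{equation}
Take any $v>V$. By the intermediate value theorem, $h(\theta)=v$ for some $\theta>0$. The expected cost under $\Prob_{\theta L}$ then exceeds $V$, so $\Prob_{\theta L}$ lies outside $\B$. By the equality case of Lemma~\ref{lem:gibbs},
\begin{equation}
\label{eq:outside}
\rho<W(\Prob_{\theta L})=g(\theta L)+\theta v\,.
\end{equation}
The admissible pair $(\lambda,R)=(1/\theta,\theta L)$ therefore has value below $v$ in \eqref{eq:U}. Since $v>V$ was arbitrary, $U\leq V$.

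\emph{Convexity.} The objective of \eqref{eq:program} is linear, and all constraints but \eqref{eq:b} are affine or linear matrix inequalities. Up to linear terms, the left side of \eqref{eq:b} is $-\frac\epsilon2\lambda\log|M/\lambda|$. This is the perspective of the convex function $-\frac\epsilon2\log|\cdot|$, so it is jointly convex in $\lambda>0$ and $M\succ0$ \cite[Section~3.2.6]{boyd}.
\end{proof}

\section{Illustrative Example}
The following instance can be checked by hand. Take a scalar state and input, $N=n=1$, $\hat\w^1=m=0$, $\Sigma=1$, $\epsilon=2$, and $D=I$. The optimal input is zero, which gives $L=1$. Then $S=2$, $g(R)=\log(2-R)$, and $\rho_0=\log2$. The distribution in the proof is $\Prob_{\theta L}=\mathcal{N}(0,v)$ with $v=h(\theta)=1/(2-\theta)$. Its only coupling with $\Pn$ is the product, so
\begin{equation*}
W(\Prob_{\theta L})=v+(v-1-\log v)=g(\theta)+\theta v\,,
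\end{equation*}
as Lemma~\ref{lem:gibbs} asserts.

\textit{1) A radius above the threshold}. For $\rho=1$, the ball contains $\mathcal{N}(0,1)$, whose expected cost is $1$. The pair $(\lambda,R)=(1,1)$ has value $1$ in \eqref{eq:U}. Hence $U=V=1$, and both are attained.

\textit{2) The smallest radius}. For $\rho=\log2$, the ball contains $\mathcal{N}(0,\frac12)$, whose expected cost is $\frac12$. For each $\lambda>\frac12$ the best choice is $R=1/\lambda$, with value $-\lambda\log(1-\frac1{2\lambda})$. This exceeds $\frac12$ and tends to $\frac12$ as $\lambda\to\infty$. Hence $U=V=\frac12$, but there is no optimal multiplier. An argument based on a first-order condition must treat this radius separately, while \eqref{eq:outside} applies unchanged.

\section{Conclusion}
We have proved the feasibility criterion and the convex reformulation of \cite{source} from the nonnegativity of relative entropy, elementary matrix facts, and the intermediate value theorem. The entropic term is what keeps the proof short: it gives the mixtures a covariance that blows up, so their expected cost reaches every level above the worst case. The argument uses the quadratic costs and the Gaussian prior, and does not replace the duality theorem of \cite{wgx} for general losses.

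\section*{Appendix}

\subsection*{A. Proof of Lemma~\ref{lem:gibbs}}
Let $\mu_i=(S-R)^{-1}b_i$. The ratio of the two Gaussian densities satisfies
\begin{multline*}
\epsilon\log\frac{\mathrm{d}G_i^R}{\mathrm{d}\nu}(z)=\tfrac\epsilon2\log\bigl|\tfrac2\epsilon\Sigma(S-R)\bigr|\\
+\tfrac\epsilon2\|z-m\|^2_{\Sigma^{-1}}-\|z-\mu_i\|^2_{S-R}\,.
\end{multline*}
Since $\|z-\hat\w^i\|^2+\frac\epsilon2\|z-m\|^2_{\Sigma^{-1}}=z^\top Sz-2b_i^\top z+c_i$, expanding the last square gives
\begin{equation}
\label{eq:square}
\|z-\hat\w^i\|^2+\epsilon\log\frac{\mathrm{d}G_i^R}{\mathrm{d}\nu}(z)=g_i(R)+z^\top Rz\,.
\end{equation}
Consider the coupling $\gamma_R=\frac1n\sum_i\delta_{\hat\w^i}\times G_i^R$ of $\Pn$ and $\Prob_R$. Its density with respect to $\Pn\times\nu$ at $(\hat\w^i,z)$ is $(\mathrm{d}G_i^R/\mathrm{d}\nu)(z)>0$. Repeated samples cause no ambiguity, as they have the same $G_i^R$ and $g_i$.

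Let $\gamma\in\Gamma(\Pn,\Prob)$ have $C(\gamma)<\infty$. Then $\gamma\ll\gamma_R$, and $\gamma$ has finite second moments, so every term of \eqref{eq:square} is $\gamma$-integrable. Integrating \eqref{eq:square} against $\gamma$ and adding $\epsilon H(\gamma|\gamma_R)$ to both sides yields
\begin{equation}
\label{eq:identity}
C(\gamma)=g(R)+\E_\Prob[z^\top Rz]+\epsilon H(\gamma|\gamma_R)\,.
\end{equation}
The last term is nonnegative, which proves \eqref{eq:bound}. It vanishes for $\gamma=\gamma_R$, whose cost is finite by \eqref{eq:square}. This proves equality for $\Prob=\Prob_R$.\hfill$\square$

\subsection*{B. Proof of Proposition~\ref{prop:attainment}}
For the first point, $V(\bPhi)^{1/2}$ is the value at $Y=D^{1/2}\bPhi$ of
\begin{equation*}
Y\mapsto\sup_{\Prob\in\B}\bigl(\E_\Prob\|Yz\|^2\bigr)^{1/2}\,.
\end{equation*}
This is a supremum of seminorms. It is finite by \eqref{eq:bound} with $R=I$, and it is positive for $Y\neq0$ because $\Prob_0\in\B$ has a density. It is thus a norm on a finite-dimensional space, and attains its minimum on the nonempty affine set $\{D^{1/2}\bPhi:\bPhi\text{ achievable}\}$.

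For the second point, we use the notation of the proof of Theorem~\ref{thm:main}, with $L\neq0$. Let $\rho>\rho_0$. The function $W(\Prob_{\theta L})=g(\theta L)+\theta h(\theta)$ is continuous in $\theta$, equals $\rho_0$ at $\theta=0$, and exceeds $\rho$ somewhere by \eqref{eq:outside}. Hence it equals $\rho$ at some $\theta>0$. There $\Prob_{\theta L}\in\B$, so the pair $(1/\theta,\theta L)$ has value $h(\theta)\leq V=U$ and is optimal.

Now let $\rho=\rho_0$. For $0<\theta<1/\kappa$ we have $W(\Prob_{\theta L})\geq\rho$, and so $U\leq(\rho-g(\theta L))/\theta\leq h(\theta)$. Letting $\theta\downarrow0$ gives $U\leq h(0)$. Every admissible pair has $R\neq0$, hence $\gamma_R\neq\gamma_0$. As $C(\gamma_0)=\rho_0$, identity \eqref{eq:identity} with $\gamma=\gamma_0$ gives
\begin{equation*}
\lambda(\rho_0-g(R))>\lambda\,\E_{\Prob_0}[z^\top Rz]\geq h(0)\geq U\,.
\end{equation*}
The infimum is therefore not attained.\hfill$\square$

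\subsection*{C. Proof of Proposition~\ref{prop:zero}}
For $\epsilon=0$ we have $S=I$, $\rho_0=0$, and $G_i^R=\delta_{\mu_i}$ with $\mu_i=(I-R)^{-1}\hat\w^i$. Lemma~\ref{lem:gibbs} now follows by integrating
\begin{equation*}
\|z-\hat\w^i\|^2=g_i(R)+z^\top Rz+\|z-\mu_i\|^2_{I-R}\,.
\end{equation*}
The proof of Theorem~\ref{thm:main} carries over, except that \eqref{eq:blowup} no longer forces $h$ to be unbounded. It remains to show that $U\leq v$ when $L\neq0$, $v>V$, and $h<v$ on all of $[0,1/\kappa)$.

As in the hard case of trust-region problems \cite{more}, we move along a unit vector $e$ with $Le=\kappa e$. Fix $\theta\in(0,1/\kappa)$ and define $\sigma>0$ by $h(\theta)+\kappa\sigma^2=v$. Draw $(\xi,z)\sim\gamma_{\theta L}$ and add $\pm\sigma e$ to $z$, with an independent fair sign. The transport cost grows by $\sigma^2$ and the expected control cost becomes $v$. The new law of $z$ is thus outside the ball, so $\rho<g(\theta L)+\theta h(\theta)+\sigma^2$. Since $\theta\kappa<1$ and $h(\theta)\geq0$,
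\begin{equation*}
U\leq\frac{\rho-g(\theta L)}{\theta}<h(\theta)+\frac{\sigma^2}{\theta}\leq\frac{v}{\theta\kappa}\,.
\end{equation*}
Letting $\theta\uparrow1/\kappa$ gives $U\leq v$.\hfill$\square$

\end{document}
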